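# A Short Proof of the Asymptotic Error Formula for Offline Policy Evaluation with Misspecified Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit offline policy evaluation (OPE) by the linear direct method (DM) when the linear model is misspecified. Miyaguchi (2021) showed that, on mixing data, the error converges almost surely to a multiple of the inner product of a Bellman residual and a density-ratio residual. We give a short, self-contained proof of this theorem, including its polynomial rate and its uniformity in the initial distribution and the target policy. The proof controls a single sample mean, using one calculus identity and Markov's inequality. It needs no martingales, no blocking and no imported concentration theorem.

## 1 Introduction

OPE asks for the value $J(\pi)$ of a policy $\pi$, given a fixed log of transitions collected in some other way. Linear DM fits a linear model of the rewards and the feature dynamics, and reports the value $\hat J(\pi)$ of the policy in that model. The model is rarely correct, so it matters what this estimate converges to.

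Theorem 6 of Miyaguchi (2021) gives the answer:

$$
\hat J(\pi)-J(\pi)\longrightarrow-\frac{1}{1-\gamma}\,\mathbb E\left[\mathcal R_B(s,a)\,\mathcal R_\chi(s,a)\right].\qquad\text{(informal)}
$$

The residuals $\mathcal R_B$ and $\mathcal R_\chi$ measure how far the features are from representing the value function and the density ratio. The estimate is therefore consistent when either residual vanishes.

Identifying the limit takes only a few lines. Almost all of the original proof concerns the sampling error, because the data are dependent and nonstationary. We shorten this part in two ways (Table 1).

First, we write the estimator as the solution of one linear system, as is customary for least-squares temporal difference (LSTD) methods. The coefficients of the system form a sample mean. The empirical covariance, its inverse, the fitted dynamics and their resolvent then need no separate analysis.

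Second, we remove the concentration machinery on which LSTD analyses rely. We join the partial sums into a path and differentiate one function along it. The resulting identity, (9) below, handles the dependence, the dimension and the exponential tail in a single step.

Table 1: Analyses of linear DM, or equivalently LSTD$Q$. Each row describes the main guarantee of the work cited.

| | Data | Realizability | Probabilistic results imported |
|---|---|---|---|
| Miyaguchi (2021) | mixing | not needed | scalar and matrix Azuma, Freedman, a mixing covariance inequality |
| Perdomo et al. (2022); Jiang and Xie (2025) | i.i.d. | $Q^\pi$ | matrix and vector concentration |
| This paper | mixing | not needed | Markov's inequality |

Section 2 fixes the setting and Section 3 states the theorem. Section 4 attributes the ideas used, and Section 5 records the limitations. The complete proof occupies Appendices A and B.

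## 2 Preliminary

The setting and the four assumptions are those of Miyaguchi (2021).

### 2.1 Basic Notation

Densities are taken with respect to fixed base measures, and $\langle f\rangle_p$ is the mean of $f$ under the density $p$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The Frobenius norm is $\|\cdot\|_F$.

### 2.2 Problem Setup

A Markov decision process has states $\mathcal S$, actions $\mathcal A$, initial density $p_0$ and transition density $p_T(s'|s,a)$. Rewards lie in $[0,1]$ and have density $p_r(r|s,a)$ with mean $\bar r(s,a)$. For a policy $\pi$, put $p_0^\pi(s,a):=p_0(s)\pi(a|s)$ and

$$
(Pf)(s,a):=\int f(s',a')\,p_T(s'|s,a)\,\pi(a'|s')\,\mathrm ds'\,\mathrm da'.
$$

Given a discount $\gamma\in[0,1)$, the policy value and the marginal target density $\nu$ are defined by

$$
J(\pi):=\sum_{h\ge0}\gamma^h\langle P^h\bar r\rangle_{p_0^\pi},\qquad
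\langle f\rangle_\nu:=(1-\gamma)\sum_{h\ge0}\gamma^h\langle P^hf\rangle_{p_0^\pi}\quad\text{for bounded }f.
$$

### 2.3 Assumptions on Data-Collecting Process

The dataset $\Xi^n=(\Xi_1,\dots,\Xi_n)$ consists of the first $n$ terms of a sequence of records $\Xi_i=(S_i,A_i,R_i,S_i')$. The query $(S_i,A_i)$ may depend on the earlier records. Given the query and those records, $R_i$ and $S_i'$ are drawn from $p_r(\cdot|S_i,A_i)$ and $p_T(\cdot|S_i,A_i)$. The marginal data density $\mu$ is the average of the densities of the $n$ queries.

Set $g(0):=1$. For $1\le h<n$, let $g(h)$ be the supremum of $|\mathbb P(E'|E)-\mathbb P(E')|$ over $1\le j\le n-h$, events $E\in\sigma(\Xi^j)$ of positive probability, and events $E'\in\sigma(\Xi_{j+h},\dots,\Xi_n)$.

**Assumption 1** (Mixing). *For some $G^*<\infty$ and every $n$, we have $1+2\sum_{h=1}^{n-1}\sqrt{g(h)}\le G^*$.*

### 2.4 Linear Models

Fix a feature mapping $\phi:\mathcal S\times\mathcal A\to\mathbb R^K$, and let $\mathcal F_\phi:=\{v^\top\phi:v\in\mathbb R^K\}$.

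**Assumption 2** (Boundedness). *$\|\phi(s,a)\|\le1$ for all $(s,a)$.*

**Assumption 3** (Concentrability). *The least eigenvalue $c_*$ of $\Sigma:=\langle\phi\phi^\top\rangle_\mu$ is positive.*

The projected dynamics $F^\sharp\in\mathbb R^{K\times K}$ minimize $\langle\|P\phi-F\phi\|^2\rangle_\mu$. The normal equation of this regression is $\Sigma F^{\sharp\top}=\langle\phi(P\phi)^\top\rangle_\mu$.

**Assumption 4** (Compatibility). *The matrix $I-\gamma F^\sharp$ has an inverse, denoted by $F_\gamma^\sharp$.*

### 2.5 Linear Direct Estimators

Write

$$
\phi_i:=\phi(S_i,A_i),\qquad \psi_i:=\int\phi(S_i',a)\,\pi(a|S_i')\,\mathrm da,\qquad x_0:=\langle\phi\rangle_{p_0^\pi}.
$$

All three vectors have norm at most one. Linear DM regresses $R_i$ and $\psi_i$ on $\phi_i$. With $\hat\Sigma:=\frac1n\sum_i\phi_i\phi_i^\top$, it takes the least-norm solution $(\hat b,\hat F)$ of

$$
\hat\Sigma\hat b=\frac1n\sum_{i=1}^n\phi_iR_i,\qquad
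\hat\Sigma\hat F^\top=\frac1n\sum_{i=1}^n\phi_i\psi_i^\top. \tag{1}
$$

It outputs $\hat J(\pi):=\hat b^\top(I-\gamma\hat F)^{-1}x_0$ whenever the inverse exists.

## 3 Main Results

### 3.1 Asymptotic Error of Linear DM

The limit involves two residuals.

**Definition 1** (Bellman residual). *Let $BQ:=\bar r+\gamma PQ$, and let $Q^\sharp$ minimize $\|\langle\phi\,(BQ-Q)\rangle_\mu\|$ over $Q\in\mathcal F_\phi$. Set $\mathcal R_B:=BQ^\sharp-Q^\sharp$.*

**Definition 2** ($\chi$-residual). *Let $w^\sharp$ minimize $\langle(\nu/\mu-w)^2\rangle_\mu$ over $w\in\mathcal F_\phi$. Set $\mathcal R_\chi:=\nu/\mu-w^\sharp$.*

As in the original statement, Definition 2 presupposes that the density ratio exists. We use only the fact that $\mu\mathcal R_\chi=\nu-\mu w^\sharp$ for some $w^\sharp\in\mathcal F_\phi$.

The distance of the error from its claimed limit, in the worst case over initial densities, is

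$$
\mathcal E_n:=\sup_{p_0}\left|\hat J(\pi)-J(\pi)+\frac{1}{1-\gamma}\langle\mathcal R_B\mathcal R_\chi\rangle_\mu\right|.
$$

We set $\mathcal E_n:=\infty$ when the estimator is undefined. The following is Theorem 6 of Miyaguchi (2021), with an explicit rate.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\kappa$ be any constant with $\|F_\gamma^\sharp\|/c_*\le\kappa$. For all $0<\eta\le1$,*

$$
\mathbb P\big(\mathcal E_n>(1+\kappa)\eta\big)\le2\exp\left(-\frac{n\eta^2}{320\,\kappa^2G^*}\right). \tag{2}
$$

*For every integer $N\ge3$ with $N/\ln N\ge676\,\kappa^2G^*$,*

$$
\mathbb P\left(\mathcal E_n\le26\,\kappa(1+\kappa)\sqrt{\frac{G^*\ln n}{n}}\ \text{ for all }n\ge N\right)\ge1-\frac4N. \tag{3}
$$

*Hence, almost surely, at this polynomial rate and uniformly in $p_0$,*

$$
\hat J(\pi)-J(\pi)\longrightarrow-\frac1{1-\gamma}\langle\mathcal R_B\mathcal R_\chi\rangle_\mu .
$$

*If $\sup_\pi\|F_\gamma^\sharp\|<\infty$, the convergence is also uniform in $\pi$: (2) and (3) hold for every policy with the same constants.*

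*Proof.* (Sketch.) The estimate equals $x_0^\top\hat M^{-1}\hat y$, where $[\hat M,\hat y]$ is a sample mean. Replacing this mean by its expectation gives the limit exactly. A small change in the mean causes a small change in the solution, and Proposition 3 bounds the probability of a large change. Appendix A gives the full argument. $\square$

### 3.2 Implications and Interpretations

**Nonstationary queries.** The original statement treats $\mu$ as fixed, although by definition it can vary with $n$. Theorem 1 covers both cases. Bound (2) concerns one $n$ at a time. In (3), the constant $\kappa$ must be valid for all $n\ge N$, and convergence means $\mathcal E_n\to0$.

Suppose in addition that $\mu$ converges in $L^1$ to a density satisfying Assumptions 3 and 4. Then $\Sigma$ and the moments $M,y$ in (5) converge, so such a $\kappa$ exists. By (6), the error tends to the stated expression evaluated at the limiting density.

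**Singular covariance.** Assumption 3 can be removed by a change of features. Let the columns of $V$ be an orthonormal basis of the range of $\Sigma$, and take all regressions to be least-norm. Almost surely this range contains every $\phi_i$, and hence $\hat b$ and the columns of $\hat F^\top$. Replacing $\phi$ by $V^\top\phi$ therefore leaves $\hat J(\pi)$ unchanged. It also restricts $F^{\sharp\top}$ to an invariant subspace, which cannot increase $\|F^\sharp_\gamma\|$. Theorem 1 then applies with the residuals of $V^\top\phi$ and with $c_*$ the least nonzero eigenvalue of $\Sigma$.

**Uniformity in the policy.** Here, as in the original proof, uniformity in $\pi$ means that the rate and the failure probability do not depend on $\pi$. Under these assumptions a supremum over $\pi$ cannot be placed inside the probability.

**Proposition 2.** *For each $\gamma\in(0,1)$, there is an instance satisfying Assumptions 1–4 and $\sup_\pi\|F_\gamma^\sharp\|<\infty$ in which $\liminf_n\sup_\pi\mathcal E_n>0$ almost surely.*

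The example is in Appendix C and plays no part in the proof of Theorem 1.

## 4 Related Work

The theorem is due to Miyaguchi (2021), and so is the identification of the limit by orthogonality and telescoping. Section A.1 condenses that calculation. Related doubly robust identities appear in Tang et al. (2019) and Uehara et al. (2020). For the sampling error, the original proof linearizes the estimator, concentrates four random sums and perturbs two matrix inverses. It relies on the inequalities of Freedman (1975) and Tropp (2012). We use none of its lemmas.

The linear system is that of LSTD (Bradtke and Barto, 1996; Lagoudakis and Parr, 2003), whose equivalence with a fitted linear model is well known (Parr et al., 2008). Separating the perturbation of this system from the concentration of its coefficients is also standard (Pires and Szepesvári, 2012; Jiang and Xie, 2025), and Section A.2 follows that practice. Perdomo et al. (2022) and Amortila et al. (2026) obtain sharper instance-dependent bounds, with main theorems that assume independent data and realizability. Tagorti and Scherrer (2014) handle mixing data by blocking and a vector martingale inequality.

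Inequalities like Proposition 3 are known. One can pass to a Doob martingale and apply the theorem of Pinelis (1994), from which we borrow the function $\cosh(\lambda\|x\|)$. Closest to our argument is that of Dedecker and Merlevède (2014, Theorem 2.1 and Corollary 3.2), which builds on Rio (2000). They telescope a Taylor expansion of $\|x\|^p$, bound the moments by induction on $n$ through a nonlinear differential inequality, and optimize over $p$.

Our identity (9) is a continuous-time form of their expansion. Applied to Pinelis's function, it gives a linear integral inequality at once. The induction, the moment bounds and the martingale theorem are then all unnecessary. The shortest proof of Theorem 1 that we can assemble from earlier work combines the LSTD perturbation with one of these concentration results. This last layer is what we simplify.

## 5 Concluding Remarks

The error formula for linear DM follows from an orthogonality relation, a perturbation of one linear system and a differentiation along the path of partial sums. The proof uses Assumption 1 only through the weaker condition $\sum_{h\ge0}g(h)\le G^*$.

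At confidence $1-\delta$, bound (2) applies once $n\ge320\,\kappa^2G^*\ln(2/\delta)$. The original analysis requires $n\ge512\,\kappa^2G^{*2}\ln(8K/\delta)$.

**Limitation.** The appendix of Miyaguchi (2021) also contains a variance-sensitive finite-sample bound, Theorem 13, which we do not reprove. Its leading term has better dependence on $c_*$ than ours, and it carries two higher-order terms. The main theorem asserts a polynomial rate without specifying exponents and does not need this refinement.

**Future Work.** It would be useful to know whether (9) also gives a variance-sensitive bound by an equally short argument.

## References

- P. Amortila, A. Huang, A. Krishnamurthy and N. Jiang (2026). A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030.
- S. Bradtke and A. Barto (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
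- J. Dedecker and F. Merlevède (2014). Moment bounds for dependent sequences in smooth Banach spaces. arXiv:1404.0563.
- D. Freedman (1975). On tail probabilities for martingales. *Annals of Probability* 3.
- N. Jiang and T. Xie (2025). Offline reinforcement learning in large state spaces: algorithms and guarantees. arXiv:2510.04088.
- M. Lagoudakis and R. Parr (2003). Least-squares policy iteration. *JMLR* 4.
- K. Miyaguchi (2021). Asymptotically exact error characterization of offline policy evaluation with misspecified linear models. *NeurIPS*.
- R. Parr, L. Li, G. Taylor, C. Painter-Wakefield and M. Littman (2008). An analysis of linear models, linear value-function approximation, and feature selection for reinforcement learning. *ICML*.
- J. Perdomo, A. Krishnamurthy, P. Bartlett and S. Kakade (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
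- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- B. Á. Pires and C. Szepesvári (2012). Statistical linear estimation with penalized estimators: an application to reinforcement learning. arXiv:1206.6444.
- E. Rio (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*. Springer.
- M. Tagorti and B. Scherrer (2014). Rate of convergence and error bounds for LSTD($\lambda$). arXiv:1405.3229.
- Z. Tang, Y. Feng, L. Li, D. Zhou and Q. Liu (2019). Doubly robust bias reduction in infinite horizon off-policy estimation. arXiv preprint.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.
- M. Uehara, J. Huang and N. Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.

## A Proof of Theorem 1

Define the following sample means, which factor by (1):

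$$
\hat M:=\frac1n\sum_{i=1}^n\phi_i(\phi_i-\gamma\psi_i)^\top=\hat\Sigma(I-\gamma\hat F)^\top,\qquad
\hat y:=\frac1n\sum_{i=1}^n\phi_iR_i=\hat\Sigma\hat b. \tag{4}
$$

Conditioning each summand on $(S_i,A_i)$ gives their expectations:

$$
M:=\mathbb E\hat M=\langle\phi(\phi-\gamma P\phi)^\top\rangle_\mu=\Sigma(I-\gamma F^\sharp)^\top,\qquad
y:=\mathbb E\hat y=\langle\phi\bar r\rangle_\mu. \tag{5}
$$

Thus $\|M^{-1}\|\le\kappa$ and $\|y\|\le1$, so $\theta:=M^{-1}y$ satisfies $\|\theta\|\le\kappa$.

### A.1 The Limit

For $Q=v^\top\phi$, we have $\langle\phi\,(BQ-Q)\rangle_\mu=y-Mv$, which vanishes exactly at $v=\theta$. Hence $Q^\sharp=\theta^\top\phi$ and $\langle\phi\mathcal R_B\rangle_\mu=0$. In particular $\langle w^\sharp\mathcal R_B\rangle_\mu=0$, and so

$$
\frac{\langle\mathcal R_B\mathcal R_\chi\rangle_\mu}{1-\gamma}
=\frac{\langle\mathcal R_B\rangle_\nu}{1-\gamma}
=\sum_{h\ge0}\gamma^h\big\langle P^h(\bar r+\gamma PQ^\sharp-Q^\sharp)\big\rangle_{p_0^\pi}
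=J(\pi)-x_0^\top\theta. \tag{6}
$$

In the last step, the terms containing the bounded function $Q^\sharp$ telescope.

### A.2 The Deviation

Let $\Delta:=\|[\hat M-M,\ \hat y-y]\|_F$, and suppose that $\Delta\le\eta/(2\kappa)$ with $\eta\le1$. For every $v\in\mathbb R^K$,

$$
\|\hat Mv\|\ge\|Mv\|-\Delta\|v\|\ge\frac{\|v\|}{2\kappa}.
$$

So $\hat M$ is invertible, with $\|\hat M^{-1}\|\le2\kappa$. Both of its factors in (4) are then invertible, and $\hat J(\pi)=x_0^\top\hat M^{-1}\hat y$. In this expression only $x_0$ depends on $p_0$. By (6) and $\|x_0\|\le1$,

$$
\mathcal E_n\le\|\hat M^{-1}\hat y-\theta\|
=\big\|\hat M^{-1}\{(\hat y-y)-(\hat M-M)\theta\}\big\|
\le2\kappa\Delta(1+\|\theta\|)\le(1+\kappa)\eta.
$$

The matrix $[\hat M,\hat y]$ is the average of the matrices $\phi_i\,[(\phi_i-\gamma\psi_i)^\top,\ R_i]$. Each is a function of one record and has Frobenius norm at most $\sqrt{(1+\gamma)^2+1}\le\sqrt5$. Regard them as vectors in $\mathbb R^{K(K+1)}$. Proposition 3 below, with $L=\sqrt5$ and $\epsilon=\eta/(2\kappa)$, bounds $\mathbb P(\Delta>\eta/(2\kappa))$ and proves (2).

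For (3), apply (2) at each $n\ge N$ with $\eta=26\kappa\sqrt{G^*\ln n/n}$. This is at most one, because $\ln n/n$ decreases for $n\ge3$. The failure probabilities sum to at most $\sum_{n\ge N}2n^{-2}\le4/N$. Letting $N\to\infty$ gives the almost-sure statement.

Finally, the bounds depend on the instance only through $G^*$ and $\kappa$. Neither $G^*$ nor $c_*$ depends on $\pi$, so the choice $\kappa=\sup_\pi\|F_\gamma^\sharp\|/c_*$ gives uniformity in $\pi$. $\square$

## B Concentration under Mixing

**Proposition 3.** *Let $f$ be a measurable $\mathbb R^d$-valued function of a record with $\|f\|\le L$, and put $X_i:=f(\Xi_i)-\mathbb Ef(\Xi_i)$. Under Assumption 1, for all $\epsilon>0$,*

$$
\mathbb P\left(\Big\|\frac1n\sum_{i=1}^nX_i\Big\|\ge\epsilon\right)\le2\exp\left(-\frac{n\epsilon^2}{16L^2G^*}\right).
$$

*Proof.* Let $1\le j\le i\le n$. For a unit vector $e$ and an event $E\in\sigma(\Xi^j)$ of positive probability, the definition of $g$ gives

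$$
\mathbb E[e^\top X_i\mid E]=\int_{-L}^L\Big\{\mathbb P\big(e^\top f(\Xi_i)>z\mid E\big)-\mathbb P\big(e^\top f(\Xi_i)>z\big)\Big\}\,\mathrm dz\le2Lg(i-j).
$$

The event $\{e^\top\mathbb E[X_i|\Xi^j]>2Lg(i-j)\}$ is therefore null. Letting $e$ range over a countable dense set of unit vectors, we get

$$
\|\mathbb E[X_i\mid\Xi^j]\|\le2Lg(i-j)\quad\text{a.s.} \tag{7}
$$

Join the partial sums into the path $Y(t):=\int_0^tX_{\lceil u\rceil}\,\mathrm du$, for $0\le t\le n$. When $0<u\le t$, the increment $Y(t)-Y(u)$ is a combination of the $X_i$ with $i\ge\lceil u\rceil$, with deterministic weights in $[0,1]$. By (7) and $g\le\sqrt g$,

$$
\big\|\mathbb E[Y(t)-Y(u)\mid\Xi^{\lceil u\rceil}]\big\|\le2L\sum_{h=0}^{n-1}g(h)\le2LG^*. \tag{8}
$$

For $\lambda>0$, let $U(x):=\cosh(\lambda\|x\|)$. This function is smooth, being a power series in $\|x\|^2$. At $x\ne0$, its Hessian has eigenvalue $\lambda^2\cosh(\lambda\|x\|)$ along $x$ and eigenvalue $\lambda\sinh(\lambda\|x\|)/\|x\|$ on $x^\perp$. Since $\sinh z\le z\cosh z$ for $z\ge0$, we have $\|\nabla^2U\|\le\lambda^2U$, at the origin too by continuity.

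Now fix $t$ and consider the continuous, piecewise smooth function

$$
u\longmapsto U(Y(u))+\nabla U(Y(u))^\top\big(Y(t)-Y(u)\big).
$$

It equals $1$ at $u=0$ and $U(Y(t))$ at $u=t$. The two gradient terms in its derivative cancel, leaving

$$
U(Y(t))=1+\int_0^tX_{\lceil u\rceil}^\top\,\nabla^2U(Y(u))\,\big(Y(t)-Y(u)\big)\,\mathrm du. \tag{9}
$$

The row vector $X_{\lceil u\rceil}^\top\nabla^2U(Y(u))$ is determined by $\Xi^{\lceil u\rceil}$ and has norm at most $2L\lambda^2U(Y(u))$. All terms are bounded, so we may take expectations inside the integral and condition on $\Xi^{\lceil u\rceil}$. By (8), the continuous function $m(t):=\mathbb E\,U(Y(t))$ satisfies

$$
m(t)\le1+c\int_0^tm(u)\,\mathrm du,\qquad c:=4L^2G^*\lambda^2.
$$

As in Grönwall's lemma, $e^{-ct}\big(1+c\int_0^tm\big)$ is then nonincreasing, so $m(n)\le e^{cn}$. Markov's inequality and $\cosh z\ge e^z/2$ give

$$
\mathbb P(\|Y(n)\|\ge n\epsilon)\le2\exp\big(4L^2G^*\lambda^2n-\lambda n\epsilon\big).
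$$

Choose $\lambda=\epsilon/(8L^2G^*)$. $\square$

## C Proof of Proposition 2

Take $\mathcal S=[0,1]$, $\mathcal A=\{0,1\}$, $\phi(s,a)=(1-a,a)^\top$ and $\bar r(s,a)=(1+a)/3$. Let $p_0$ and every $p_T(\cdot|s,a)$ be uniform. Let the records be i.i.d. with uniform queries, so that $G^*=1$ and $c_*=1/2$.

For a policy with $q:=\int\pi(1|s)\,\mathrm ds$, we have $P\phi=F^\sharp\phi$ with $F^\sharp=(1-q,q)^\top(1,1)$. This matrix is idempotent, so $F_\gamma^\sharp=I+\frac\gamma{1-\gamma}F^\sharp$ is bounded uniformly in $\pi$. Moreover, $\mathcal R_B$ lies in $\mathcal F_\phi$ and is orthogonal to it, so $\mathcal R_B=0$.

Given the data, consider the policy that takes action $1$ exactly on the finite set $\{S_1',\dots,S_n'\}$. It has $J(\pi)=\frac1{3(1-\gamma)}$ and $x_0=(1,0)^\top$. Once both actions have been queried, $\hat F=(0,1)^\top(1,1)$, so $\hat J(\pi)=\hat b_1+\frac\gamma{1-\gamma}\hat b_2$. By the strong law of large numbers, $\hat b\to(1/3,2/3)^\top$ almost surely. Therefore

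$$
\liminf_{n\to\infty}\,\sup_\pi\mathcal E_n\ge\frac{\gamma}{3(1-\gamma)}>0\quad\text{a.s.}\qquad\square
$$
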